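# Optimal Dimension-Free Risk Bounds for the Support Vector Machine with $L_{0/1}$ Soft-Margin Loss

Claude

*Autonomous unpublished manuscript*

**Abstract.** The support vector machine with $L_{0/1}$ soft-margin loss ($L_{0/1}$-SVM) counts margin violations instead of adding up their sizes, and is often called the ideal soft-margin model. We show that it is statistically optimal. Take $m$ i.i.d. samples with inputs in the unit ball of a Hilbert space and arbitrary label noise. Suppose that some classifier of norm at most $R$ violates the margin with probability at most $\tau$. If the penalty parameter is tuned to $R,\tau,m$ and $\delta$, then with probability $1-\delta$ every global minimizer has error at most
$$\tau+O\Big(\sqrt{\tau\,(R^2+\log(2/\delta))/m}+(R^2+\log(2/\delta))/m\Big).$$
The excess over $\tau$ has the minimax order. It avoids two logarithmic factors that are necessary in margin bounds valid for all classifiers. A square-root form of the model attains the same bound without tuning. The main tool is a bound on the number of P-stationary points with given norm, gap and number of violations, which depends on neither the dimension nor the sample size. It also gives a risk bound for every P-stationary point. We do not claim that global minimizers can be computed efficiently.

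## 1 Introduction

A support vector machine (SVM) [1] learns a classifier $f(x)=\langle w,x\rangle+b$ from samples $z_i=(x_i,y_i)$, $i=1,\dots,m$, with $y_i\in\{-1,1\}$. Throughout this paper, the inputs lie in the unit ball of a real separable Hilbert space. This covers linear SVMs in any dimension and, after scaling, bounded kernels with separable feature spaces. The samples are drawn independently from an arbitrary distribution $P$.

For separable data, the hard-margin SVM minimizes $\|w\|$ subject to $y_if(x_i)\ge1$ for all $i$. For inseparable data, some constraints must be given up. Charging the same price $C>0$ for each of them leads to the $L_{0/1}$-SVM,
$$\min_{f=(w,b)}\ \tfrac12\|w\|^2+C\,k(f),\qquad k(f):=\#\{i:\ y_if(x_i)<1\}.\tag{1}$$
Cortes and Vapnik [1] started from such a count and replaced it by the hinge loss for computational reasons. Wang, Shao, Zhou, Zhang and Xiu [2] returned to (1). They described its solutions through P-stationary points, showed that all its support vectors lie on the two support hyperplanes, and reported good accuracy in the presence of outliers.

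Their work leaves open what a solution of (1) gains in prediction. Define the error and the margin error of $f$ by
$$\operatorname{err}(f):=P(yf(x)\le0),\qquad L(f):=P(yf(x)<1).$$
Suppose that some classifier has $\|w\|\le R$ and $L(f)\le\tau$, and let $t:=\log(2/\delta)$. The best guarantee that any learning rule can offer at confidence $1-\delta$ has the form
$$\operatorname{err}\le\tau+c\left(\sqrt{\frac{\tau(R^2+t)}{m}}+\frac{R^2+t}{m}\right);\tag{2}$$
see Example 5.1 for the parameter range. Margin bounds that hold for all classifiers miss (2) by logarithmic factors in both terms, and this loss is unavoidable [3], [4]. Convex surrogate losses miss even the leading term $\tau$ [5]. To our knowledge, (2) has not been proved for any soft-margin SVM. Our contributions are as follows.

(C1) For every fixed $C\in(0,1]$, with probability $1-\delta$, every global minimizer $\hat f$ of (1) satisfies
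$$\operatorname{err}(\hat f)\le(1+cC)\inf_f\Big\{L(f)+\frac{\|w\|^2}{2Cm}\Big\}+\frac{ct}{Cm},$$
where $c$ is a universal constant. A suitable $C$ gives (2).

(C2) Minimizing $\sqrt{k(f)}+a\|w\|$, with a universal constant $a$, attains (2) without knowledge of $R$, $\tau$ or $\delta$. A minimizer with $w\ne0$ and $k(f)>0$ also solves (1) for a value of $C$ selected by the data.

(C3) A P-stationary point has a gap: no sample violates its margin by a positive amount below some $\theta\in(0,1]$. We prove that any data set has at most $(2+K/D)^{cD}$ nonconstant P-stationary points with norm at most $R$, gap at least $\theta$ and at most $K$ violations, where $D=R^2/\theta$. The exponent has the right order when $K$ is comparable to $D$.

(C4) We deduce a risk bound for all P-stationary points, which are the points sought by the algorithm of [2]. It depends on their norm, gap and number of violations, but not on the dimension or on $\log m$. It retains a logarithm of the number of violations, which cannot be dropped.

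Section 2 reviews earlier work. Section 3 counts P-stationary points, Section 4 gives the risk bounds, and Section 5 examines their sharpness. Section 6 concludes. The proofs are in the Supplement.

## 2 Related Work

Most work on (1) concerns optimization [2], [6]. Brooks [7] gave integer programming formulations and proved consistency for suitable kernels. The finite-sample results closest to ours fall into four groups.

- *Uniform margin bounds.* Larsen and Schalburg [4] proved that, with probability $1-\delta$, every homogeneous classifier with norm $R\in[1,\sqrt m]$ and empirical margin error $\hat\tau$ satisfies
$$\operatorname{err}\le\hat\tau+c\left(\sqrt{\frac{\hat\tau\,(R^2\log(e/\hat\tau)+t)}{m}}+\frac{R^2\log(em/R^2)+t}{m}\right).$$
Both logarithms are necessary, by a lower bound of Grønlund, Kamma and Larsen [3]. So (2) cannot follow from a bound that treats all classifiers alike.

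- *Separable data.* Bousquet, Hanneke, Moran and Zhivotovskiy [8] proved that the hard-margin SVM is optimal in terms of the dimension. The sharp margin bound for the hard-margin SVM is due to Hanneke and Kontorovich [9], [10]. The case $k=0$ of Theorem 4.1 is a bound of this type, and we claim no novelty for it.

- *Agnostic learning of VC classes.* The analogue of (2) was obtained for most $\tau$ by Hanneke, Larsen and Zhivotovskiy [11], and for all $\tau$ by Mathiasen, Qian and Zhivotovskiy [12]. Their learners are specially designed and may output functions outside the class. For some classes, every learner that stays in the class loses a factor $\sqrt{\log(1/\tau)}$ [11].

- *Convex losses.* In the worst case, minimizing a convex surrogate gives error of order $\min\{R\tau,1\}$ rather than $\tau$ [5].

Our proofs use several known ideas. In fixed dimension, Clarkson [13] bounded the number of local minima with few violated constraints independently of the number of constraints. Campi and Garatti [14] gave dimension-dependent risk bounds for convex programs with discarded constraints. Theorems 3.1 and 4.1 are dimension-free counterparts of these results. We also use the greedy coreset analysis of [15], [16], the perceptron argument [17], leave-one-out bounds for stable compression [8], ghost samples and chaining. What is new is the way these are combined: a multiscale code for stationary points, and the use of global optimality to turn one-sided approximations into two-sided ones.

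## 3 Structure Theory of $L_{0/1}$-SVM

For $f=(w,b)$ and $z=(x,y)$, write
$$\|f\|:=\|w\|,\quad u_f(z):=1-yf(x),\quad V(f):=\{z:u_f(z)>0\},\quad M(f):=\{z:u_f(z)\ge1\}.$$
Thus $L(f)=P(V(f))$ and $\operatorname{err}(f)=P(M(f))$. We say that $f$ *violates* the samples in $V(f)$ and *keeps* the others. For a list $S$ and a set $E$, let $|E|_S$ be the number of entries of $S$ in $E$, so that $k(f)=|V(f)|_S$. The letter $c$ denotes universal constants that may change from line to line. Finally, put
$$\Psi(D,K):=D\log(2+K/D).$$
This function increases in both arguments. It satisfies $D\le2\Psi(D,K)$ and $\Psi(4D,K)\le4\Psi(D,K)$.

### 3.1 Basic Classifiers

Let $T$ be a finite list that some classifier keeps entirely. If $T$ contains both labels, let $\operatorname{svm}(T)$ be a classifier of least norm that keeps $T$. If $T$ is nonempty with a single label $y$, put $\operatorname{svm}(T):=(0,y)$. Put $\operatorname{svm}(\emptyset):=(0,0)$.

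**Lemma 3.1.** *If $T$ contains both labels, then $g=\operatorname{svm}(T)=(w',b')$ is unique and $\|g\|\ge1$. Every $f=(w,b)$ that keeps $T$ satisfies*
$$\|w-w'\|^2\le\|f\|^2-\|g\|^2,\qquad|b-b'|\le\|w-w'\|.$$
*In particular, $|u_f-u_g|\le2\|w-w'\|$ everywhere.*

The next definition is that of [2], with the proximal equation written out and the sign of the multiplier reversed.

**Definition 3.1.** A classifier $f$ is a *P-stationary point* of (1) with parameter $\gamma>0$ if there is $\alpha\in\mathbb R^m$ such that $w=\sum_i\alpha_iy_ix_i$, $\sum_i\alpha_iy_i=0$, and each $i$ satisfies one of
$$u_f(z_i)=0,\ \ 0\le\alpha_i\le\sqrt{2C/\gamma};\qquad\text{or}\qquad\alpha_i=0,\ \ u_f(z_i)\notin(0,\sqrt{2\gamma C}\,].$$
We call $\min\{1,\sqrt{2\gamma C}\}$ its *gap*.

**Definition 3.2.** A classifier $f$ is *basic* for $S$ if the list $T$ of samples that it keeps contains both labels and $f=\operatorname{svm}(T)$.

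**Lemma 3.2.** *Any objective that is strictly increasing in $\|f\|$ and in $k(f)$ has a global minimizer, and each global minimizer with $w\ne0$ is basic. Every P-stationary point with $w\ne0$ is basic.*

Both lemmas are standard. Their proofs are given in Supplement S.1.

### 3.2 Number of P-Stationary Points

The gap of a global minimizer can be tiny. However, it cannot have many small violations, since scaling it up would remove them cheaply. The following definition covers both situations.

**Definition 3.3.** Let $K\ge0$, $R\ge1$ and $\theta\in(0,1]$. Let $\mathcal F(S;K,R,\theta)$ be the set of basic classifiers $f$ with $k(f)\le K$, $\|f\|\le R$ and
$$\#\{i:\ 0<u_f(z_i)<s\}\le R^2s/\theta^2\qquad\text{for all }s\in(0,\theta].\tag{3}$$

A P-stationary point with gap at least $\theta$ satisfies (3), because the left side is zero.

**Theorem 3.1.** *For every finite list $S$ with inputs in the unit ball,*
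$$|\mathcal F(S;K,R,\theta)|\le\exp\big(c\,\Psi(R^2/\theta,\,K)\big).$$

The proof is given in Supplement S.2.

**Remark 3.1.** In $\mathbb R^n$, a basic classifier is determined by at most $n+1$ support vectors. In a Hilbert space, every kept sample may be a support vector. Theorem 3.1 says that $R^2/\theta$ nevertheless plays the role of the dimension. It counts the exact solutions, not approximations to them.

## 4 Generalization Theory of $L_{0/1}$-SVM

In this section $S\sim P^m$, the inputs lie in the unit ball, and $\delta\in(0,1)$.

### 4.1 P-Stationary Points

**Theorem 4.1.** *With probability at least $1-\delta$, the following holds for all $C,\gamma>0$ and all P-stationary points $f$. Let $k=k(f)$, let $\theta$ be the gap of $f$, and put*
$$\Lambda:=\Psi\big(\max\{1,\|f\|^2\}/\theta,\ k\big)+\log(2/\delta).$$
*Then*
$$m\operatorname{err}(f)\le k+c\big(\sqrt{k\Lambda}+\Lambda\big).$$

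The proof is given in Supplement S.3. Since $\Psi(D,k)\le D+k$, the theorem implies
$$m\operatorname{err}(f)\le c\big(k+\max\{1,\|f\|^2\}/\theta+\log(2/\delta)\big).$$
It applies however $C$, $\gamma$ and the stationary point were chosen.

### 4.2 Global Minimizers

To remove the last logarithm, we use the fact that no slightly longer classifier has far fewer violations.

**Definition 4.1.** A classifier $f$ is *$\beta$-efficient* if $k(g)\ge k(f)-\beta s$ for all $s\in[0,\frac12]$ and all classifiers $g$ with $\|g\|\le\|f\|/(1-s)$.

**Theorem 4.2.** *Fix $K\ge0$, $R\ge1$, $\beta>0$ and $t\ge1$. With probability at least $1-4e^{-t}$, every basic $\beta$-efficient classifier with $k(f)\le K$ and $\|f\|\le R$ satisfies*
$$m\operatorname{err}(f)\le k(f)+\frac{\beta}{24}+c\Big(\sqrt{K(R^2+t)}+R^2+t\Big).$$

The proof is given in Supplements S.4 and S.5. The small coefficient of $\beta$ lets the regularizer in (1) absorb that term. This gives our main result.

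**Theorem 4.3.** *Fix $C\in(0,1]$. With probability at least $1-\delta$, every global minimizer $\hat f$ of (1) satisfies*
$$\operatorname{err}(\hat f)\le(1+cC)\inf_f\Big\{L(f)+\frac{\|f\|^2}{2Cm}\Big\}+\frac{c\log(2/\delta)}{Cm}.\tag{4}$$
*In particular, suppose that some classifier has $\|f\|\le R$ and $L(f)\le\tau$. Then (2) holds for*
$$C=\min\Big\{1,\ \sqrt{(R^2+\log(2/\delta))/(\tau m)}\Big\},$$
*with $C=1$ if $\tau=0$.*

The proof is given in Supplement S.6.

### 4.3 Extension

The value of $C$ above depends on $R$ and $\tau$, which are unknown. This dependence disappears in the square-root model
$$\min_f\ \sqrt{k(f)}+a\|f\|.\tag{5}$$

**Theorem 4.4.** *There is a universal constant $a_0$ such that, for each fixed $a\ge a_0$, the following hold.*

*(i) With probability at least $1-\delta$, every global minimizer $\hat f$ of (5) satisfies*
$$\sqrt{\operatorname{err}(\hat f)}\le\inf_f\Big\{\sqrt{L(f)}+\frac{a\|f\|}{\sqrt m}\Big\}+c\sqrt{\frac{\log(2/\delta)}{m}}.$$

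*(ii) If $\|\hat f\|>0$ and $k(\hat f)>0$, then $\hat f$ is a global minimizer of (1) with $C=\|\hat f\|/\big(2a\,k(\hat f)^{1/2}\big)$.*

The proof is given in Supplement S.7. Taking $a=a_0$ and squaring (i) gives (2) for all admissible pairs $(R,\tau)$ at once.

## 5 Sharpness of the Bounds

Below, $e_0,e_1,\dots$ are orthonormal vectors.

**Example 5.1 (The rate (2) is minimax).** Let $R\ge2$ and $d=\lfloor R^2\rfloor$. Every labelling of $e_1,\dots,e_d$ is realized by some $w=\sum_i\pm e_i$ with $b=0$. This classifier has norm at most $R$, and its margin error on these points equals its error. Hence the classical lower bounds for VC dimension $d$ apply; see [18, Ch. 14] and their statement in [11, Sec. 1].

They give the following for $\tau\le1/4$, for $\delta$ below a universal constant, and for $m$ above a universal multiple of $d+t$, where $t=\log(2/\delta)$. For every learning rule, there is a distribution with best error at most $\tau$ on which the rule has error
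$$\tau+\Omega\big(\sqrt{\tau(d+t)/m}+(d+t)/m\big)$$
with probability at least $\delta$.

**Example 5.2 (The exponent $R^2/\theta$ is needed in Theorem 3.1).** Let $R\ge1$, $\theta\in(0,1)$ and $n=\lfloor R^2/\theta\rfloor$. Take $n$ copies of $(0,-1)$ and $2n$ positive samples $x_i=(e_0/R+e_i)/\sqrt2$. For a set $J$ of $n$ positive samples, put
$$\alpha=\frac{4R^2}{n+R^2},\qquad w=\alpha\sum_{i\in J}x_i,\qquad b=-1.$$
Then $u_f=0$ on $J$ and on the negative samples, and $u_f=\alpha/2>\theta$ on the remaining $n$ samples. Also $\|w\|^2=2n\alpha\le8R^2$. Assign the multiplier $\alpha\le4$ to each kept sample. This makes $f$ P-stationary for $C=2$ and $\gamma=\theta^2/4$. So there are $\binom{2n}{n}\ge2^n$ P-stationary points with gap $\theta$, norm at most $\sqrt8R$ and $n$ violations.

**Example 5.3 (The logarithm in Theorem 4.1 cannot be dropped).** Fix $N$, let $m\to\infty$, and put $\mu=\sqrt m$. For $j\le N$, give mass $\mu/m$ to $(e_j,+1)$ and mass $\mu^{3/4}/m$ to $(e_j,-1)$. Put the remaining mass on $(0,+1)$.

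The classifier $f_j=(-2e_j,1)$ has norm $2$ and $u_{f_j}\in\{0,2\}$. Spread a total multiplier of $2$ evenly over the copies of $(e_j,-1)$, and do the same for $(0,+1)$. With probability tending to one, this makes every $f_j$ P-stationary with gap $1$, for all $C\ge\mu^{-1/2}$ and $\gamma=1/(2C)$. By the central limit theorem,
$$\max_{j\le N}\frac{m\operatorname{err}(f_j)-k(f_j)}{\sqrt{k(f_j)}}$$
converges in law to the maximum of $N$ independent standard normal variables. This is unbounded in $N$. Hence $\Psi(D,k)$ cannot be replaced by $D$ in Theorem 4.1.

## 6 Conclusion

For i.i.d. data with bounded inputs, global minimizers of the suitably tuned $L_{0/1}$-SVM attain the minimax margin bound under arbitrary label noise. A square-root form does so without tuning. Two properties explain this. Solutions with few small violations are rare, and global optimality forces a solution to be close to classifiers built from small subsamples.

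We have not optimized the constants. Solving (1) is NP-hard in general, and the optimal rate is proved here for global minimizers. It would be useful to know under which noise conditions a fast method finds a $\beta$-efficient basic classifier with small $\beta$.

## Supplement

We use three elementary facts.

(F1) A prefix-free set of binary strings, each with at most $p\ge1$ ones and at most $q$ zeros, has at most $\binom{p+q}{p}\le(e(1+q/p))^p$ members. Indeed, the strings extend to distinct strings with exactly $p$ ones and $q$ zeros.

(F2) For real $\mu>0$, a set of size $n$ has at most $(e(1+n/\mu))^\mu$ subsets of size at most $\mu$. Indeed, their number is at most $x^{-\mu}(1+x)^n$ for $x=\mu/(n+\mu)$.

(F3) For a fixed set $E$, Bernstein's inequality bounds each of $\pm(|E|_S-mP(E))$ by $\sqrt{2mP(E)t}+t$, except with probability $e^{-t}$. Consequently, with probability at least $1-2e^{-t}$,
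$$\big|mP(E)-|E|_S\big|\le2\sqrt{t|E|_S}+4t.$$

If $w=0$, then $V(f)$ is $\{y=1\}$, $\{y=-1\}$ or the whole space. So (F3) shows that, with probability at least $1-6e^{-t}$,
$$m\operatorname{err}(f)\le k(f)+2\sqrt{t\,k(f)}+4t\qquad\text{for all $f$ with }w=0.\tag{6}$$

### S.1 Proofs of Lemmas 3.1 and 3.2

*Lemma 3.1.* A minimizer $g$ exists because the problem reduces to a feasible convex quadratic program in the span of $T$. The feasible vectors $w$ form a convex set. Its point $w'$ of least norm is unique and satisfies $\langle w',w-w'\rangle\ge0$. This gives the first inequality. A positive and a negative sample give $2\le\langle w',x_+-x_-\rangle\le2\|w'\|$.

Each class contains a sample with $u_g=0$. Otherwise a small shift of $b'$ would make all constraints strict, and $g$ could be scaled down. So $w'$ determines $b'$. At these two samples, $f(x_+)\ge g(x_+)$ and $f(x_-)\le g(x_-)$. Hence $|b-b'|\le\|w-w'\|$. ∎

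*Lemma 3.2.* Let $T$ be the list kept by $f$. Passing from $f$ to $\operatorname{svm}(T)$ increases neither the norm nor the number of violations. There are finitely many sublists $T$, so a minimizer exists.

Let $f$ be a minimizer with $w\neq0$. Then $T$ has both labels, since otherwise $\operatorname{svm}(T)$ has norm zero and is strictly better. Uniqueness in Lemma 3.1 gives $f=\operatorname{svm}(T)$.

For a P-stationary point with $w\ne0$, some $\alpha_i$ is positive, and $\sum_i\alpha_iy_i=0$ forces both labels into $T$. Definition 3.1 contains the KKT conditions of the convex problem defining $\operatorname{svm}(T)$. ∎

### S.2 Proof of Theorem 3.1

Put $D=R^2/\theta\ge1$. We may take $K$ to be an integer. We encode each $f\in\mathcal F(S;K,R,\theta)$ by a binary record and then compress the record.

**Step 1: the record.** Start with $T=\emptyset$. Among the samples not yet examined, take the one with the largest $u_{\operatorname{svm}(T)}$, breaking ties by index. Record whether $f$ keeps it, and add it to $T$ if so. Continue until all samples have been examined.

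Each examined sample is determined by $S$ and the earlier answers. So the record determines the kept list, and therefore $f$.

**Step 2: convergence.** Let $f_p=\operatorname{svm}(T)$ at the moment when $|T|=p$. The classifier $f_1$ has $u=0$ on one label and $u=2$ on the other. Hence the first two kept samples have different labels, and Lemma 3.1 applies for $p\ge2$.

Put $\varepsilon_p=\|f\|^2-\|f_p\|^2\ge0$. Suppose there is a $(p+1)$th kept sample, and let $\xi$ be the positive part of $u_{f_p}$ at that sample. By the order of examination, $u_{f_p}\le\xi$ on all kept samples. If $\xi<1$, then $f_p/(1-\xi)$ keeps all of them, so $\|f\|\le\|f_p\|/(1-\xi)$. In every case,
$$\xi\ge1-\|f_p\|/\|f\|\ge\varepsilon_p/(2R^2).$$
Since $f_{p+1}$ keeps the new sample, Lemma 3.1 gives
$$\varepsilon_p-\varepsilon_{p+1}\ge\xi^2/4\ge\varepsilon_p^2/(16R^4).$$
Thus $1/\varepsilon_p$ grows by at least $1/(16R^4)$ per step while $\varepsilon_p$ stays positive. As $\varepsilon_2\le R^2$, we get $\varepsilon_p\le16R^4/p$.

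Write $|(w,b)|^2:=\|w\|^2+b^2$. Another use of Lemma 3.1 gives
$$|f-f_p|^2\le32R^4/p\qquad(p\ge2).\tag{7}$$

**Step 3: blocks.** Put $p_j=8^j\lceil2D\rceil$ for $j\ge0$. The initial block of the record ends with the $p_0$th kept sample. Block $j$ starts after the $p_j$th kept sample and ends with the $p_{j+1}$th. A block also ends if the record does, and later blocks are then empty.

The possible initial blocks form a prefix-free set. By (F1), there are at most $\binom{K+p_0}{p_0}\le e^{c\Psi(D,K)}$ of them. Block $j$ has length at most $K+24\cdot8^jD$.

**Step 4: prediction within a block.** Put $s=2^{-j}\theta$. We predict the answers in block $j$ with a classifier $h$, initially equal to $f_{p_j}$. At a sample $z=(x,y)$, predict "violated" if and only if $u_h(z)>s/2$. Let $v=y(x,1)$, so that $|v|^2\le2$ and $u_h(z)=1-\langle h,v\rangle$. We change $h$ only after a mistake.

- If $z$ is kept but was predicted violated, add $sv/4$ to $h$. Here $\langle f-h,v\rangle>s/2$, so $|h-f|^2$ decreases by at least $s^2/8$.
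- If $z$ is violated but was predicted kept, subtract $sv/4$ from $h$. Here $\langle h-f,v\rangle\ge u_f(z)-s/2$. So $|h-f|^2$ decreases by at least $s^2/8$ when $u_f(z)\ge s$, and increases by at most $3s^2/8$ when $0<u_f(z)<s$.

By (3), the last case occurs at most $2^{-j}D$ times. By (7), the number of mistakes in block $j$ is therefore at most
$$\frac{8}{s^2}\cdot\frac{32R^4}{p_j}+4\cdot2^{-j}D\le132\cdot2^{-j}D=:\mu_j.$$

**Step 5: counting.** The earlier blocks determine $f_{p_j}$. Given them, block $j$ can be reconstructed from the positions of the mistakes. Its length divided by $\mu_j$ is at most $16^j(1+K/D)$. By (F2), the logarithm of the number of records is at most
$$c\,\Psi(D,K)+\sum_{j\ge0}132\cdot2^{-j}D\,\big(1+j\log16+\log(2+K/D)\big)\le c\,\Psi(D,K).\qquad∎$$

### S.3 Proof of Theorem 4.1

An ordinary ghost sample may create many small violations and destroy (3). We therefore insert only misclassified points. These leave the kept list unchanged and have $u_f\ge1\ge\theta$. Hence
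$$f\in\mathcal F(S;K,R,\theta),\ \ I\in M(f)^r\quad\Longrightarrow\quad f\in\mathcal F\big((S,I);K+r,R,\theta\big).\tag{8}$$

**Lemma S.1.** *Let $\ell\ge0$ and $r\ge1$ be integers. To each list $Z$ of length $m+r$, assign a family $\mathcal E(Z)$ of at most $e^H$ sets that does not depend on the order of $Z$. Call a set $E$ persistent for $S$ if $E\in\mathcal E(S,I)$ for all $I\in E^r$. The probability that some persistent $E$ has $|E|_S\le\ell$ and $mP(E)\ge\ell+2r$ is at most*
$$\exp\big(H-r^2/(\ell+2r)\big).$$

*Proof.* Call this probability $\pi$, and draw $I\sim P^r$ independently of $S$. Let $\mathcal A$ be the event that some $E\in\mathcal E(S,I)$ contains the last $r$ entries and at most $\ell+r$ entries in total. By persistence,
$$\Pr(\mathcal A)\ge\pi\big((\ell+2r)/m\big)^r.$$
Now fix the combined list and permute it uniformly at random. The family does not change. A set with at most $\ell+r$ entries contains the last $r$ with probability at most $\binom{\ell+r}{r}/\binom{m+r}{r}\le((\ell+r)/m)^r$. So $\Pr(\mathcal A)\le e^H((\ell+r)/m)^r$, and $\pi\le e^H\big(1-r/(\ell+2r)\big)^r$. ∎

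Let $t=\log(7/\delta)$. Fix integers $k\ge0$ and $i,j\ge1$. Put
$$D=ij,\qquad\Lambda'=\Psi(D,k)+t,\qquad r=\big\lceil A(\sqrt{k\Lambda'}+\Lambda')\big\rceil,$$
where $A\ge1$ is a constant. Apply Lemma S.1 with $\ell=k$ and
$$\mathcal E(Z)=\{M(f):f\in\mathcal F(Z;k+r,\sqrt i,1/j)\}.$$
By (8), $M(f)$ is persistent for each $f\in\mathcal F(S;k,\sqrt i,1/j)$.

Since $k+r\le3A(k+\Lambda')$, we have $2+(k+r)/D\le3A(2+k/D)(1+\Lambda'/D)$. So Theorem 3.1 allows $H=c(1+\log A)\Lambda'$. On the other hand, $r^2/(k+2r)\ge A\Lambda'/4$, and $\log\big((k+2)(i+1)(j+1)\big)\le c\Lambda'$. For a large universal $A$, the failure probability is therefore at most
$$e^{-t}\big((k+2)(i+1)(j+1)\big)^{-2}.$$
These probabilities sum to less than $e^{-t}$. Outside the failure events, $m\operatorname{err}(f)<k+2r$ for all $k,i,j$ and all $f\in\mathcal F(S;k,\sqrt i,1/j)$.

For a P-stationary point with $w\ne0$, take $k=k(f)$, $i=\lceil\|f\|^2\rceil$ and $j=\lceil1/\theta\rceil$. Then $ij\le4\|f\|^2/\theta$, so $\Lambda'\le c\Lambda$. The case $w=0$ follows from (6). ∎

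### S.4 Approximation from Subsamples

Fix $\eta\in(0,\frac12]$, $R\ge1$ and $t\ge1$, and put $d=\lceil6R^2/\eta^2+t\rceil$.

Given an ordered list $Q$ and a classifier $f$ with $\|f\|\le R$, start with $T=\emptyset$. Examine the first unexamined sample of $Q$ with $u_{\operatorname{svm}(T)}>\eta$, and add it to $T$ if $f$ keeps it. Repeat until there is no such sample. Output
$$g(Q,f):=\operatorname{svm}(T)/(1-\eta).$$

**Lemma S.2.** *Write $g=g(Q,f)$.*

*(a) $\|g\|\le\|f\|/(1-\eta)$, and no sample of $Q$ lies in $V(g)\setminus V(f)$.*

*(b) Fix $Q$ and an integer $\kappa\ge0$. The classifiers with $\|f\|\le R$ and $|V(f)|_Q\le\kappa$ give at most $(e(1+\kappa/d))^d$ different outputs.*

*(c) Fix $S$ and $f$. If $Q$ consists of the first $q$ entries of a uniformly random permutation of $S$, where $1\le q<m$, then $\mathbb E|V(g)\setminus V(f)|_S\le dm/q$.*

*Proof.* (a) Since $f$ keeps $T$, we have $\|\operatorname{svm}(T)\|\le\|f\|$. Also $V(g)=\{u_{\operatorname{svm}(T)}>\eta\}$. A kept sample of $Q$ is either in $T$ or unexamined at the end. In both cases it lies outside $V(g)$.

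(b) The first two members of $T$ have different labels. By Lemma 3.1, each later member raises $\|\operatorname{svm}(T)\|^2$ by at least $\eta^2/4$. Hence $|T|\le2+4R^2/\eta^2\le d$. The complete strings of answers form a prefix-free set and determine the output. Now apply (F1).

(c) Each new member of $T$ is the first kept sample of $Q$ with $u_{\operatorname{svm}(T)}>\eta$. So deleting a sample outside the final $T$ does not change the output.

Draw a uniformly random ordered list $Q^+$ of $q+1$ distinct indices, and delete a uniformly random position. This produces $Q$ together with a uniform index outside $Q$. With probability at least $1-d/(q+1)$, the deleted sample is outside the final $T$ of $Q^+$. In that case $g(Q,f)=g(Q^+,f)$, and by (a) the deleted sample is not in $V(g)\setminus V(f)$. The expectation is therefore at most $(m-q)d/(q+1)$. ∎

**Lemma S.3.** *Fix also $K\ge0$, $\theta\in(0,1]$ and $\Delta\ge0$, and put $D=R^2/\theta$. With probability at least $1-4e^{-t}$, every $f\in\mathcal F(S;K,R,\theta)$ such that*
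$$k(g)\ge k(f)-\Delta\qquad\text{whenever }\|g\|\le\|f\|/(1-\eta)\tag{9}$$
*satisfies*
$$m\operatorname{err}(f)\le k(f)+c\big(\Delta+\sqrt{Kd}+d+\Psi(D,K)\big).\tag{10}$$
*The constant $c$ does not depend on $\eta$.*

*Proof.* The claim is trivial if $16d>m$. We may assume $K\le m$. Raising $K$ to $16d$ changes the right side of (10) by at most $cd$. So assume $16d\le K\le m$.

Put $J=\lfloor\log_4(K/d)\rfloor$ and $q_j=\lceil2^jdm/K\rceil$ for $0\le j\le J$. Then
$$2^J\le\sqrt{K/d}<2^{J+1},\qquad q_j\le2^{j+1}dm/K,\qquad q_J\le2m\sqrt{d/K}\le m/2.$$
Let $Q_j$ be the first $q_j$ samples. Let $S'$ be the last $m'=m-q_J$ samples. For a given $f$, put
$$G_j=V(g(Q_j,f)),\qquad\nu_j=|G_j\setminus V(f)|_S,\qquad G_{-1}=\emptyset.$$

**Step 1: a good order.** Call $f$ *regular* if, for all $0\le j\le J$,
$$|V(f)|_{Q_j}\le16\cdot4^jd,\qquad\nu_j\le32K2^{-j/2},\qquad\text{and}\qquad\nu_J\le8K2^{-J}.$$
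Fix $S$ and $f\in\mathcal F(S;K,R,\theta)$, and permute $S$ at random. Then $\mathbb E|V(f)|_{Q_j}\le2^{j+1}d$. Lemma S.2(c) gives $\mathbb E\nu_j\le K2^{-j}$. By Markov's inequality, $f$ fails to be regular with probability at most
$$\sum_{j\ge0}\frac{2^{-j}}{8}+\sum_{j\ge0}\frac{2^{-j/2}}{32}+\frac18\le\frac12.$$
The hypotheses on $f$ and the conclusion (10) do not depend on the order of $S$. So the probability that a counterexample exists is at most twice the probability that a regular counterexample exists. It suffices to prove (10) for all regular $f$ with probability at least $1-2e^{-t}$.

Condition on $Q_J$. Let $\mathcal G_j$ be the family of all sets $V(g(Q_j,f))$ with $\|f\|\le R$ and $|V(f)|_{Q_j}\le16\cdot4^jd$. Let $\mathcal G_{-1}=\{\emptyset\}$. These families are now fixed, and $S'$ is still i.i.d. By Lemma S.2(b),
$$|\mathcal G_j|\le e^{4d(j+1)}.$$

**Step 2: two-sided approximation.** So far we know only that $G_j$ contains few samples outside $V(f)$. By Lemma S.2(a) and (9), we also have $|G_j|_S\ge k(f)-\Delta$. Hence
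$$|V(f)\setminus G_j|_S\le\nu_j+\Delta.\tag{11}$$
For regular $f$, the triangle inequality for symmetric differences gives
$$|G_j\,\triangle\,G_{j-1}|_S\le c\,(K2^{-j/2}+\Delta)\qquad(0\le j\le J).$$
For $j=0$, this uses $|G_0|_S\le K+\nu_0$.

**Step 3: chaining.** Apply (F3) on $S'$, with parameter $10d(j+1)$, to both differences of each pair in $\mathcal G_j\times\mathcal G_{j-1}$. The total failure probability is at most $\sum_j4e^{-2d(j+1)}\le e^{-t}$. Outside this event, telescoping gives, for every regular $f$ satisfying the hypotheses,
$$\begin{aligned}m'P(G_J)-|G_J|_{S'}&\le c\sum_{j=0}^J\Big(\sqrt{d(j+1)(K2^{-j/2}+\Delta)}+d(j+1)\Big)\\&\le c\big(\sqrt{Kd}+\Delta+d(J+1)^3\big)\ \le\ c\big(\sqrt{Kd}+\Delta\big).\end{aligned}$$
The last step uses $(J+1)^3\le c2^J\le c\sqrt{K/d}$.

Moreover, $|G_J|_{S'}\le k(f)+\nu_J$, $\nu_J\le16\sqrt{Kd}$, and $m/m'\le1+4\sqrt{d/K}\le2$. Since $k(f)\le K$, we obtain
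$$mP(G_J)\le k(f)+c\big(\sqrt{Kd}+\Delta\big).\tag{12}$$

**Step 4: errors outside $G_J$.** Put $B=\Delta+\sqrt{Kd}+\Psi(D,K)$ and $r=\lceil AB\rceil$, where $A\ge16$ is a constant. By (11), the set $E=M(f)\setminus G_J$ has $|E|_{S'}\le r$. By (8), it is persistent for $S'$ with respect to
$$\mathcal E(Z)=\big\{M(h)\setminus G:\ h\in\mathcal F((Q_J,Z);K+r,R,\theta),\ G\in\mathcal G_J\big\}.$$
Since $\log(1+x)\le\sqrt x$, we have $\Psi(D,K+r)\le\Psi(D,K)+\sqrt{Dr}$. By Theorem 3.1, we may take
$$H=c\,\Psi(D,K+r)+4d(J+1)\le c\sqrt A\,B.$$
Also $t\le d\le B$. So $H-r/3\le-t$ for a large universal $A$.

Apply Lemma S.1 to $S'$ with $\ell=r$. With probability at least $1-e^{-t}$, all these sets $E$ satisfy $m'P(E)<3r$, and hence $mP(E)\le cB$. As $M(f)\subseteq G_J\cup E$, adding (12) proves (10). ∎

### S.5 Proof of Theorem 4.2

Put $\theta=\min\{\frac12,R/\sqrt\beta\}$. For $0<s\le\theta$, the classifier $f/(1-s)$ violates exactly the samples with $u_f>s$. So efficiency gives
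$$\#\{i:0<u_f(z_i)\le s\}\le\beta s\le R^2s/\theta^2.$$
Hence $f\in\mathcal F(S;K,R,\theta)$. Efficiency also gives (9) with $\Delta=\eta\beta$.

Here $D=\max\{2R^2,R\sqrt\beta\}$. Using $\log(2+x)\le c(1+x^{1/3})$ and the weighted arithmetic-geometric mean inequality,
$$\begin{aligned}\Psi(D,K)&\le c\Big(R^2+R\sqrt\beta+(R^2)^{1/3}(R\sqrt K)^{2/3}+\beta^{1/3}(R\sqrt K)^{2/3}\Big)\\&\le c\eta\beta+c\eta^{-1}\big(R^2+R\sqrt K\big).\end{aligned}$$
Lemma S.3 now yields
$$m\operatorname{err}(f)\le k(f)+c_0\eta\beta+c_0\eta^{-2}\Big(\sqrt{K(R^2+t)}+R^2+t\Big),$$
where $c_0\ge1$ is universal and independent of $\eta$. Take $\eta=1/(24c_0)$. ∎

### S.6 Proof of Theorem 4.3

Let $t=\log(10/\delta)$. Fix a classifier $f_0$ that attains the infimum in (4) to within $1/m$. Put
$$K=(1+C)\,mL(f_0)+\frac{\|f_0\|^2}{2C}+\frac{2t}{C}.$$
By (F3), $k(f_0)\le(1+C)mL(f_0)+2t/C$ except with probability $e^{-t}$. Then every minimizer $\hat f$, with $k=k(\hat f)$ and $\rho=\|\hat f\|$, satisfies
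$$k+\rho^2/(2C)\le K.\tag{13}$$

If $s\in[0,\frac12]$ and $\|g\|\le\rho/(1-s)$, then optimality gives
$$C\,(k-k(g))\le\tfrac12\rho^2\big((1-s)^{-2}-1\big)\le3s\rho^2.$$
So $\hat f$ is $(3\rho^2/C)$-efficient.

For each integer $i\ge0$, apply Theorem 4.2 with $R_i^2=2^i$, $\beta_i=3R_i^2/C$ and $t_i=t+i+1$. The total failure probability is at most $3e^{-t}$.

If $\rho>0$, then $\hat f$ is basic and $\rho\ge1$. Choose $i$ with $\rho^2\le R_i^2\le2\rho^2$. Since $i+1\le R_i^2$, we get
$$m\operatorname{err}(\hat f)\le k+\frac{\rho^2}{4C}+c\big(\rho\sqrt K+\sqrt{Kt}+\rho^2+t\big).$$
By (6), the same bound holds if $\rho=0$. Now use
$$c\rho\sqrt K\le\frac{\rho^2}{4C}+c^2CK,\qquad\sqrt{Kt}\le CK+\frac tC,\qquad\rho^2\le2CK.$$
Together with (13), these give $m\operatorname{err}(\hat f)\le(1+cC)K+ct/C$. This is (4), and the total failure probability is at most $10e^{-t}=\delta$.

Finally, if $\|f\|\le R$ and $L(f)\le\tau$, the right side of (4) is at most $\tau+cC\tau+c(R^2+\log(2/\delta))/(Cm)$. The stated choice of $C$ gives (2). ∎

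### S.7 Proof of Theorem 4.4

(i) Let $t=\log(10/\delta)$ and $a\ge1$. Fix $f_0$ that attains the infimum to within $1/\sqrt m$, and define $K$ by
$$\sqrt K=\sqrt{mL(f_0)}+a\|f_0\|+\sqrt t.$$
By (F3), $\sqrt{k(f_0)}\le\sqrt{mL(f_0)}+\sqrt t$ except with probability $e^{-t}$. Then every minimizer, with $k=k(\hat f)$ and $\rho=\|\hat f\|$, has $\sqrt k+a\rho\le\sqrt K$. In particular,
$$k\le K-a\rho\sqrt K,\qquad\rho^2\le\rho\sqrt K.\tag{14}$$

If $s\in[0,\frac12]$ and $\|g\|\le\rho/(1-s)\le(1+2s)\rho$, then optimality gives $\sqrt k-\sqrt{k(g)}\le2as\rho$. Hence $k-k(g)\le4as\rho\sqrt K$, and $\hat f$ is $(4a\rho\sqrt K)$-efficient.

Apply Theorem 4.2 with $R_i$ and $t_i$ as in S.6 and with $\beta_i=4aR_i\sqrt K$. Use (6) when $\rho=0$. By (14), with probability at least $1-\delta$,
$$m\operatorname{err}(\hat f)\le K-a\rho\sqrt K+\tfrac14a\rho\sqrt K+c_1\big(\rho\sqrt K+\sqrt{Kt}+t\big),$$
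where $c_1\ge1$ does not depend on $a$. For $a\ge a_0:=2c_1$, the terms containing $\rho$ have a nonpositive sum. So $m\operatorname{err}(\hat f)\le(\sqrt K+c_1\sqrt t)^2$, which proves (i).

(ii) For any classifier $g$, optimality and the concavity of the square root give
$$0\le\sqrt{k(g)}+a\|g\|-\sqrt k-a\rho\le\frac{k(g)-k}{2\sqrt k}+\frac{a(\|g\|^2-\rho^2)}{2\rho}.$$
Multiplying by $\rho/a$ shows that $\hat f$ minimizes (1) with $C=\rho/(2a\sqrt k)$. ∎
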